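# The Size of Temporally Abstract Partial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that reuses one model for many goals would like the model to be small and its plans to be short. For the partial option models of Khetarpal et al. (2021), these are the two factors of the sample complexity bound: the number of affordable state-option pairs and the decision horizon. We determine how small both can be at once. With $n$ states, $A$ actions and $G$ goals, acting near-optimally with $K$ decisions takes
$$\Theta\!\left(\frac{nG}{\min\{K,\log_A G\}}\right)$$
affordable pairs in the worst case. This holds from $K=1$ up to any fixed fraction, below one, of the primitive horizon $H$. With two actions and linearly many goals, $2n$ pairs give horizon $H$, while horizon $0.99H$ can require $\Omega(n^2/\log n)$ pairs. Deterministic environments admit much smaller models. We show that this advantage disappears, in the worst case, once actions miss their intended outcome with probability of order $\varepsilon/H$, where $\varepsilon$ is the permitted value loss.

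## 1 Introduction

A taxi driver does not deliberate at every metre of road, nor weigh every conceivable route at each junction. Options (Sutton et al., 1999) capture the first economy and affordances (Khetarpal et al., 2020) capture the second. Khetarpal et al. (2021) combine them by modelling only a set $\mathcal{AF}$ of affordable state-option pairs. Their Theorem 3 plans to accuracy $\varepsilon$ from
$$O\!\left(\frac{|\mathcal{AF}|}{(1-\Gamma)^4\varepsilon^2}\right)\tag{1}$$
samples, where $\Gamma$ is the largest expected discount of an option. Affordances are meant to shrink $|\mathcal{AF}|$, and temporal abstraction to shrink $1/(1-\Gamma)$.

That analysis takes options and intents as given. We ask how far the best choice of them can improve (1). For one task the answer is trivial, since a single option can run the optimal policy forever. For $G$ tasks on $n$ states there are two obvious designs. Primitive actions use $nA$ pairs and leave the horizon unchanged. One option per task uses $nG$ pairs and needs one decision. The appeal of a temporally abstract partial model is that it might be nearly as small as the first and nearly as fast as the second.

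**Key Contributions.** We formulate the trade-off between affordance size and decision horizon (Sec. 3) and find its worst-case order. The lower bound allows randomized, history-dependent options designed with full knowledge of the environment (Sec. 4.1). The matching construction works for every environment and arbitrary rewards, uses Markov options, and loses no value (Sec. 4.2). As a consequence, in the worst case no design improves (1) by more than a logarithmic factor over the better obvious one. We also locate the intent error at which small models break down, and settle the acyclic case (Sec. 4.3).

## 2 Background

An *environment* has a set $\mathcal S$ of $n$ states, a set $\mathcal A$ of $A\ge2$ actions, a transition kernel $P$ and a discount $\gamma\in(0,1)$. Its horizon is $H=1/(1-\gamma)$.

**Tasks.** A task is a reward function with range $[0,1-\gamma]$, so values lie in $[0,1]$. We write $V_g^*$ and $Q_g^*$ for the optimal values of task $g$ over all primitive policies. A *goal* is an absorbing state $g$, identified with the task $r_g(s,a)=(1-\gamma)\mathbf 1[s=g]$. There are $G\ge2$ tasks, and throughout
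$$\Lambda=\log_A G .$$

**Options.** An option takes at least one action and decides after each transition whether to terminate. Its duration $\tau$ may be infinite. It may use private randomness and the history since its initiation, but is not told the task. A *Markov* option is given by a stationary policy and termination probabilities $\beta:\mathcal S\to[0,1]$. Execution is call-and-return.

**Option Models.** The transition model of $o$ at $s$ is $p(y\mid s,o)=E[\gamma^\tau\mathbf 1(S_\tau=y)]$, with $\gamma^\infty=0$.

**Affordances.** An affordance set $\mathcal{AF}$ is a finite set of state-option pairs with at least one pair at each state. Khetarpal et al. (2021) require each pair to satisfy an *intent*, a target distribution over trajectories, to within $\zeta$ in total variation. Every set qualifies under exact intents, so optimizing over all sets covers every choice of intents. We put $\Gamma=\max_{(s,o)\in\mathcal{AF}}E[\gamma^\tau]$.

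## 3 Affordances for Many Tasks

A policy over $\mathcal{AF}$ chooses affordable options at decision times $0=t_0<t_1<\cdots$. It may be randomized and may depend on the task and the whole history.

**Definition 1** (Decision Count): *The decision count of $\mu$ from $s$ is $D^\mu(s)=E_s^\mu\sum_{j\ge0}\gamma^{t_j}$.*

This is the deliberation cost of Harb et al. (2018), up to scaling and the first decision. It equals $H$ for primitive actions and never exceeds $1/(1-\Gamma)$.

**Definition 2** (Sufficient Affordances): *$\mathcal{AF}$ is $(\varepsilon,K)$-sufficient if, for every task $g$ and state $s$, some policy $\mu$ over $\mathcal{AF}$ satisfies*
$$V_g^\mu(s)\ge V_g^*(s)-\varepsilon\qquad\text{and}\qquad D^\mu(s)\le K .$$
*If only the first condition is required, we say that $\mathcal{AF}$ has loss at most $\varepsilon$.*

Bounding $D^\mu$ is weaker than bounding $1/(1-\Gamma)$, because it tolerates short options that are rarely used. Lower bounds under Definition 2 therefore apply to both.

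## 4 Theoretical Analysis

### 4.1 Affordance Size Lower Bound

**Theorem 1** (Size Lower Bound). *Let $\eta\in(0,1)$, $2\le A\le G\le\eta n/480$, $H\ge2\log_2G$ and $1\le K\le(1-\eta)H$. There is an environment with these parameters and $G$ goals in which every $(\varepsilon,K)$-sufficient set with $\varepsilon\le\eta^3/6000$ satisfies*
$$|\mathcal{AF}|\ \ge\ \frac{\eta^2}{3600}\cdot\frac{nG}{\min\{K,\Lambda\}} .$$

The proof is in Appendix A.2. The environment has many rooms of $\Theta(\Lambda)$ states. The agent wanders in a room until it is ejected at a random time, and its last action determines which goals remain reachable. Each goal thus prescribes an action at every position. These prescriptions form a code, so an option that runs long and errs rarely serves only a bounded number of goals. Every room then needs its own pairs for every goal.

### 4.2 Affordance Size Upper Bound

The factor $\Lambda$ may look like an artifact of that code. It can in fact be saved in every environment.

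**Theorem 2** (Size Upper Bound). *For every environment, any $G$ tasks and any $K\ge1$, there is a $(0,K)$-sufficient set of Markov options with*
$$|\mathcal{AF}|\ \le\ 810\,\frac{nG}{\min\{K,\Lambda\}} .$$

The proof is in Appendix A.3. We first build $A^M$ task-independent options per state. They can imitate any deterministic stationary policy while terminating at each state with discounted probability at most $1/M$. For each task we then find $O(n/M)$ landmarks that these options reach within $O(M)$ decisions. A task's own option is affordable only at its landmarks.

The same order holds for the quantities used by Khetarpal et al. (2021).

**Corollary 1** (Option Discount and Planning Sweeps). *Fix $\eta$ and $0<\varepsilon\le\eta^3/6000$. In the range of Theorem 1, the worst-case minimum of $|\mathcal{AF}|$ is $\Theta(nG/\min\{K,\Lambda\})$ under either requirement:*

1. *$\mathcal{AF}$ has loss at most $\varepsilon$ and $1/(1-\Gamma)\le K$.*
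2. *For an integer $K\ge2$, SMDP value iteration over $\mathcal{AF}$, with exact models and started at zero, is within $\varepsilon$ of every $V_g^*$ after $K-1$ sweeps.*

**Corollary 2** (Limit on the Sample Bound). *Let $A=2\le G\le n/960$ and $H\ge2\log_2G$. There is an environment with $G$ goals in which every set with loss at most $10^{-5}$ satisfies, for all $q\ge0$,*
$$\frac{|\mathcal{AF}|}{(1-\Gamma)^q}\ \ge\ \min\left\{\frac{nG}{14400\log_2G},\ n\Big(\frac H2\Big)^q\right\}.$$

The two obvious designs achieve $nG$ and $2nH^q$. The conclusion holds for every fixed exponent, so it would survive a sharper analysis of the horizon dependence in (1). Both corollaries are proved in Appendix A.4.

### 4.3 Intent Error and Acyclic Dynamics

Call an environment *$\zeta$-deterministic* if each $(s,a)$ has an intended successor $f(s,a)$ that occurs with probability at least $1-\zeta$. In other words, every primitive action satisfies a deterministic intent to degree $\zeta$.

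**Theorem 3** (Intent Error Threshold). *Let $\varepsilon\in(0,1)$.*

*(a) If $\zeta\le\varepsilon/(4H)$ and $1\le K\le n^{1/3}$, every $\zeta$-deterministic environment has a set of size $O\big(nA+n^2\log^9n/(\varepsilon^2K^3)\big)$ that is $(\varepsilon,K)$-sufficient for all its goals.*

*(b) Let $2\le A\le G\le n/480$, $H\ge2\log_2G$, $\zeta\le1$ and $\varepsilon\le10^{-4}\min\{1,\zeta H\}$. In some $\zeta$-deterministic environment with $G$ goals, every $(\varepsilon,K)$-sufficient set with $K\le\frac{H}{100}\max\{\zeta,1/\Lambda\}$ has at least $nG/(2400\Lambda)$ pairs.*

*(c) If $\Lambda\ge2$, every $\zeta$-deterministic environment has a set of at most $n\sqrt G$ pairs that is $\big(0,\,1+H(\zeta+4/\Lambda)\big)$-sufficient for all tasks.*

Part (a) follows from the hopsets of Bernstein and Wein (2023). Part (b) shows that its tolerance $\zeta\asymp\varepsilon/H$ is optimal up to a constant. Part (c) shows the same for the range of $K$ in (b).

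For example, take $A=2$, $H=n$ and a small fixed $\varepsilon$. At $\zeta=\varepsilon/(4n)$, $\tilde O(n)$ pairs give $n^{1/3}$ decisions. Multiplying $\zeta$ by a constant can force $\Omega(n^2/\log n)$ pairs even for $n/(100\log_2 n)$ decisions.

The rooms of Theorem 1 revisit their states many times. Call an environment *acyclic* if only absorbing states can be revisited, as in finite-horizon problems.

**Theorem 4** (Acyclic Environments). *For any $G$ tasks and $K\ge1$, every acyclic environment has a $(0,K)$-sufficient set of size at most $nA+800\,nG/K$.*

*Conversely, let $2\le A\le G\le n/480$, $H\ge2\log_2G$ and $1\le K\le\min\{H/8,\ n/(900\Lambda)\}$. In some acyclic environment with $G$ goals, every $(10^{-4},K)$-sufficient set has at least $nG/(3500K)$ pairs.*

Theorems 3 and 4 are proved in Appendix A.5. Table 1 collects the results.

| Environment | Decisions | Worst-case number of pairs |
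|---|---|---|
| Any | $K\ge H$ | at most $2n$ |
| Any | $K\le(1-\eta)H$ | $\Theta(n^2/\min\{K,\log n\})$ |
| Acyclic | $K\lesssim\min\{H,n/\log n\}$ | $\Theta(n^2/K)$ |
| $\zeta\ge10^4\varepsilon/H$ | $\log n\lesssim K\lesssim H/\log n$ | $\Theta(n^2/\log n)$ |
| $\zeta\le\varepsilon/(4H)$ | $K\le n^{1/3}$ | $\tilde O(n^2/K^3)$ |

Table 1: **Size against horizon** for two actions, $G=\Theta(n)$ goals, $H\ge2\log_2G$ and a small fixed loss $\varepsilon$.

## 5 Related Work

The closest formulation is that of Wan and Sutton (2022). They propose a multi-task objective that penalizes both the options executed and the options considered, and they optimize it empirically. They also observe that the single-task case degenerates. Jinnai et al. (2019) prove that finding the fewest point options for a given number of sweeps is NP-hard. Their approximation algorithm attaches goal options to a covering set of states, as our landmarks do. Neither paper determines the worst-case size of the optimum.

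Li et al. (2024) prove incompressibility bounds on the benefit of skills, mainly in deterministic single-goal environments. Fruit and Lazaric (2017) and Robert et al. (2023) prove statistical lower bounds for given options or decompositions. Wen et al. (2020) identify structure under which hierarchy helps. Khetarpal et al. (2026) extend affordances to many tasks, assuming a small set of shared intents.

In deterministic environments our problem is essentially that of directed hopsets (Ullman and Yannakakis, 1991; Hesse, 2003; Kogan and Parter, 2022; Bernstein and Wein, 2023). For bounded $A$, fixed $\varepsilon$ and $K\le n^{1/3}$, no lower bound from that setting can exceed $\tilde O(n^2/K^3)$. At $K=n^{1/3}$, Theorem 1 is larger by a nearly linear factor. We know of no earlier tight trade-off for stochastic environments.

Several ingredients are classical:

- Lemma 1 is the random coding argument for list decoding from erasures (see Guruswami, 2003).
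- Lemma 2 uses the block decomposition of Lupanov (1956).
- Lemma 3 adapts the filling scheme (Chacon and Ornstein, 1960), local stopping rules (Lovász and Winkler, 1995) and the divisible sandpile (Levine and Peres, 2009). Its update is the pivoting step of Chandrasekaran (1970).
- Lemma 4 refines random landmark sampling (Ullman and Yannakakis, 1991) to avoid the usual logarithmic loss.

## 6 Conclusions and Limitations

The two factors of (1) cannot in general be reduced together. In the worst case, shortening the horizon by one percent already takes the same order of affordable pairs as shortening it to $\log_AG$. Large simultaneous gains require assumptions on the environment or the tasks, such as intent error below $\varepsilon/(4H)$.

**Limitations & Future Work.** We count pairs, as (1) does. The lower bounds therefore constrain methods that store, sample or back up each pair separately. They are not sample lower bounds for learners that share information between pairs. Theorem 2 uses the dynamics and optimal policies, so it is an existence result rather than a discovery method. We have not optimized the constants or the dependence on $\varepsilon$ and $\eta$. We do not claim that the size in Theorem 3(a) is tight.

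## Appendix A: Proofs

### A.1 Lemmas

In Lemmas 1 and 2, let $0<\delta\le1/6$ and $2\le A\le G$, and put
$$L=\lceil4/\delta\rceil\le5/\delta,\qquad m=\lceil4\Lambda/\delta\rceil\le5\Lambda/\delta .$$

**Lemma 1** (Code). *There are words $x_1,\dots,x_G\in\mathcal A^m$ such that, for any $L$ distinct indices, the corresponding words all agree in at most $\delta m$ positions.*

*Proof.* Draw all letters independently and uniformly. A union bound over index sets and position sets bounds the failure probability by $G^L2^mA^{-(L-1)\delta m}$. Both $G^L$ and $2^m$ are at most $A^{L\delta m/4}$. The failure probability is therefore at most $A^{(1-L/2)\delta m}<1$. ∎

**Lemma 2** (Network). *There is a deterministic acyclic environment with at most $40G/\delta$ states, including $G$ goals, a sink and entry states $e(i,a)$, with the following property. Goal $g$ is reachable from $e(i,a)$ if and only if $x_g(i)=a$, and then within $2\lceil\log_2G\rceil$ steps.*

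*Proof.* A *menu* for a nonempty set $Z$ of at most $G$ states is a balanced binary tree with leaves $Z$. One action moves left and all others move right. A menu needs at most $|Z|$ new states and has depth at most $\lceil\log_2G\rceil$.

Split the $m$ positions into blocks of length at most $\ell=\max\{1,\lfloor\Lambda/2\rfloor\}\ge\Lambda/4$. This takes at most $4m/\Lambda+1\le17/\delta$ blocks. The *patterns* of a block are the distinct restrictions of the words to it. If there are $k$ patterns, then $\ell k\le G$. This is clear for $\ell=1$, and otherwise $\ell k\le A^{2\ell}\le G$.

For each pattern, build a menu for the goals that have it. This takes at most $G$ states per block. For position $i$ and action $a$, let $e(i,a)$ be the root of a menu over the roots of those pattern menus whose pattern has $a$ at $i$. If there is no such pattern, let $e(i,a)$ be the sink. This takes at most $\ell k\le G$ further states per block. The total is at most $G+1+34G/\delta\le40G/\delta$. ∎

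**Lemma 3** (Spreading Options). *Fix an environment, a state $s$ and an integer $M\ge1$. There is a family $F_s$ of at most $A^M$ Markov options with the following property. For every deterministic stationary policy $\pi$, some $o\in F_s$ started at $s$ always acts as $\pi$ does, and has $p(y\mid s,o)\le1/M$ for all $y$.*

*Proof.* We construct $o$ by a deterministic procedure that adaptively reads at most $M$ values of $\pi$. Such a procedure has at most $A^M$ possible outputs, and these form $F_s$.

Read $\pi(s)$. Let $\nu=\gamma P(\cdot\mid s,\pi(s))$, a row vector, and let $\bar P=\gamma P^\pi$. We maintain a set $U$ on which $\pi$ has been read and a vector $u\ge0$ supported on $U$, such that
$$v:=\nu+u\bar P-u\quad\text{equals }1/M\text{ on }U .$$
Initially $U=\emptyset$ and $u=0$. Computing $v$ uses only the rows of $\bar P$ in $U$. Off $U$ we have $v=\nu+u\bar P\ge0$. Also $\sum_yv(y)=\gamma-(1-\gamma)\sum_yu(y)<1$. Hence the invariant forces $|U|\le M-1$.

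While some $y$ has $v(y)>1/M$, take the first such $y$ in a fixed order. Read $\pi(y)$, add $y$ to $U$, and increase $u$ on the enlarged $U$ by
$$\big(v(y)-1/M\big)\,\mathbf 1_y\,(I-\bar P_{UU})^{-1}.$$
The inverse is a convergent series of nonnegative matrices, so $u$ stays nonnegative. Within $U$, the update lowers $v(y)$ to $1/M$ and changes no other entry. The invariant is preserved, so the loop ends after at most $M-1$ rounds, with $v\le1/M$ everywhere.

Let $o$ follow $\pi$ on $U\cup\{s\}$ and a fixed action elsewhere. Let $\beta=v/(v+u)$ on $U$ and $\beta=1$ off $U$. Started at $s$, this option acts only in $U\cup\{s\}$. Its vector $z$ of expected discounted arrivals is the unique solution of
$$z=\nu+z\,\mathrm{diag}(1-\beta)\,\bar P .$$
Since $(v+u)(1-\beta)=u$ entrywise, the solution is $z=v+u$. Thus $p(\cdot\mid s,o)=z\beta=v$. ∎

**Lemma 4** (Landmarks). *Let $M\ge1$ be an integer and let $(Y_t)$ be a chain on $n$ states with substochastic matrix $W$, where missing mass means death. Suppose that all entries of $W$ are at most $1/M$, or that the chain never revisits a state. Then there is a set $X$ with $|X|\le80n/M$ such that, from every start, the first time $N$ at which the chain is dead or in $X$ has $E[N]\le4M$.*

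*Proof.* Put $\theta_j=20\cdot2^j/M$, and let $J$ be the first $j\ge0$ with $\theta_j\ge1$. For $j<J$ put
$$T_j=\lceil9(j+1)/\theta_j\rceil\le(j+1)2^{-j}M/2 .$$
Then $T_j\le M/2$ and $\sum_jT_j\le2M$.

*Construction.* We build nested sets $C_0\supseteq\dots\supseteq C_J$, where $C_0$ contains all states. Given $C_j$ with $j<J$, put each of its states in $X_j$ independently with probability $\theta_j$. Define
$$\phi_j(s)=\Pr\nolimits_s\big(Y_0,\dots,Y_{T_j}\in C_j\setminus X_j\big),\qquad C_{j+1}=\{s\in C_j:\phi_j(s)>2^{-j-2}\}.$$

To average $\phi_j(s)$ over $X_j$, reveal the membership of each state when it is first visited. Before each of the $T_j$ steps, at most $M/2$ states have been visited. Under either hypothesis, the step kills the chain or reaches a new state with probability at least $1/2$. A new state lies outside $C_j\setminus X_j$ with probability at least $\theta_j$. Hence
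$$E\phi_j(s)\le(1-\theta_j/2)^{T_j}\le e^{-4.5(j+1)},$$
and so $E|C_{j+1}|\le2^{j+2}e^{-4.5(j+1)}|C_j|\le|C_j|/16$.

By Markov's inequality, some outcome has both $|C_{j+1}|\le|C_j|/4$ and $|X_j|\le2\theta_j|C_j|$. Fix such an outcome. Finally let $X_J=C_J$ and $X=\bigcup_{j\le J}X_j$. Then
$$|X|\le\sum_j2\theta_j4^{-j}n\le80n/M .$$

*Hitting time.* The *level* of a state is the largest $j$ for which it lies in $C_j$. States of level $J$ are in $X$. From level $j<J$, with probability at least $1-2^{-j-2}$, the chain dies, hits $X_j$ or drops to a lower level within $T_j$ steps. Apply the strong Markov property at each drop. The failure probabilities sum to at most $1/2$, so $\Pr(N>2M)\le1/2$ from every start. Repeating this bound gives $E[N]\le4M$. ∎

### A.2 Proofs: Lower Bound

**The environment.** Take $\delta,L,m$ as in A.1, with $n\ge80G/\delta$, $H\ge2\log_2G$ and parameters $0<p\le\zeta\le1$. The network of Lemma 2 uses at most $n/2$ states. Add $R=\lfloor n/(2m)\rfloor\ge n/(4m)$ *rooms*, each with positions $\mathbb Z_m$. Pad to $n$ states with absorbing states. Action $a$ at position $i$ leads

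- to position $i+1$ of the same room, with probability $1-\zeta$;
- to a uniform position of the same room, with probability $\zeta-p$;
- to $e(i,a)$, with probability $p$.

This environment is $\zeta$-deterministic. Movement within a room and the exit time do not depend on the actions. Put
$$h=\frac1{1-\gamma(1-p)}=\frac1{1/H+\gamma p},\qquad\rho=\min\{m,1/\zeta\}.$$
Thus $h$ is the expected discounted time spent in a room.

**Mistakes.** A *mistake* for $g$ is an action $a\ne x_g(i)$ at a room position $i$. Since $H\ge2$ and $2\lceil\log_2G\rceil\le2H$, we have $V_g^*(e(i,x_g(i)))\ge\gamma^{2H}\ge1/16$. The other entries $e(i,a)$ have value zero. Each mistake therefore has $V_g^*-Q_g^*\ge\gamma p/16$. Telescoping gives
$$V_g^*(s)-V_g^\mu(s)=E\sum_t\gamma^t\big(V_g^*(S_t)-Q_g^*(S_t,A_t)\big).$$
All terms are nonnegative, so a policy with loss at most $\varepsilon$ satisfies
$$E\sum_t\gamma^t\,\mathbf 1[\text{mistake at }t]\le\frac{16\varepsilon}{\gamma p}.\tag{2}$$

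For a pair $(s,o)$ with $s$ in a room, define
$$w(i,a)=E\sum_{t<\tau}\gamma^t\,\mathbf 1[S_t\text{ is at position }i,\ A_t=a].$$
Let $w(i)=\sum_aw(i,a)$, $T=\sum_iw(i)$ and $\mathrm{err}_g=\sum_i\sum_{a\ne x_g(i)}w(i,a)$. Call the pair *dedicated* to $g$ if
$$(1-\delta)T>\rho+L\,\mathrm{err}_g .$$

**Lemma 5.** *Every pair is dedicated to fewer than $L$ goals.*

*Proof.* Number the positions so that $s$ is $0$. Every action after the first follows a transition made while the option was running. Ignoring termination and discounting on that transition can only increase the count, so
$$w(i)\le\mathbf 1[i=0]+(1-\zeta)w(i-1)+\zeta T/m.\tag{3}$$
Put $\Delta(i)=w(i)-T/m$. Then $\sum_i\Delta(i)=0$ and $\Delta(i)\le\mathbf 1[i=0]+(1-\zeta)\Delta(i-1)$.

If $\Delta(m-1)$ were positive, then $\Delta(m-2),\dots,\Delta(0)$ would be positive too, contradicting the zero sum. Hence $\Delta(0)\le1$, and inductively $\Delta(i)\le(1-\zeta)^i$. These upper bounds sum to at most $\rho$. So every set $Z$ of at most $\delta m$ positions has $\sum_{i\in Z}w(i)\le\delta T+\rho$.

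Take any $L$ goals, and let $Z$ be the set where all their words agree. Outside $Z$, every action is a mistake for at least one of them. By Lemma 1, their errors sum to at least $(1-\delta)T-\rho$. The pair cannot be dedicated to all $L$. ∎

**Lemma 6.** *If $\rho K\le(1-3\delta)h$ and $\varepsilon\le\delta\gamma ph/(16L)$, every $(\varepsilon,K)$-sufficient set satisfies*
$$|\mathcal{AF}|\ge\frac{nG}{4L}\max\Big\{\frac1m,\frac\delta h\Big\}.$$

*Proof.* Fix a room and a goal $g$. Let $B$ be the set of its states that have an affordable pair dedicated to $g$, and let $b=|B|$. Start at a uniform state of the room and run the policy given by Definition 2 for that state and goal. Let $\sigma$ be the first time in $B$. Let $h_0$ be the expected discounted time in the room before $\sigma$.

Every step counted by $h_0$ belongs to an option initiated in the room outside $B$. Such a pair is not dedicated to $g$, so it satisfies $(1-\delta)T\le\rho+L\,\mathrm{err}_g$. Multiply by $\gamma^{t_j}$, sum over the decisions made in the room before $\sigma$, and take expectations. With (2), this gives
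$$(1-\delta)h_0\le\rho K+\frac{16L\varepsilon}{\gamma p}.\tag{4}$$
By hypothesis the right side is at most $(1-2\delta)h$.

At time $t$, each position has probability $(1-p)^t/m$. Hence $E[\gamma^\sigma]\le\sum_t\gamma^t\Pr(S_t\in B)=hb/m$, and
$$h_0=h-hE[\gamma^\sigma]\ge h(1-hb/m).$$
Together with (4), this yields $hb/m\ge\delta$. As $b$ is an integer, $b\ge\max\{1,\delta m/h\}$.

Now sum over rooms and goals. By Lemma 5 each pair is counted fewer than $L$ times, so $L|\mathcal{AF}|\ge RG\max\{1,\delta m/h\}$. Substituting $R\ge n/(4m)$ finishes the proof. ∎

**Proof of Theorem 1.** Take $\delta=\eta/6$ and $\zeta=1$, so that $\rho=1$. Choose $p$ so that $h=K/(1-\eta/2)$. Since $1\le h\le(1-\eta/2)H$, the equation $\gamma p=1/h-1/H$ gives $p\in(0,1]$ and $\gamma ph\ge\eta/2$.

We have $\rho K=(1-3\delta)h$ and $\delta\gamma ph/(16L)\ge\eta^3/5760$, so Lemma 6 applies. Using $h\le2K$,
$$|\mathcal{AF}|\ge\frac{\delta nG}{20}\cdot\frac{\delta}{5\min\{K,\Lambda\}}=\frac{\eta^2}{3600}\cdot\frac{nG}{\min\{K,\Lambda\}}.\qquad∎$$

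### A.3 Proofs: Upper Bound

**Proof of Theorem 2.** For each task fix a deterministic stationary optimal policy $\pi_g$, and let $o_g$ run $\pi_g$ forever. Put $k=\min\{K,\Lambda\}$. If $k<5$, make every $o_g$ affordable everywhere, which uses $nG$ pairs and one decision.

Otherwise let $M=\lfloor k/5\rfloor\ge k/10$. Let $o_{s,g}\in F_s$ be the option that Lemma 3 gives for $\pi_g$. Apply Lemma 4 to $W_g(s,y)=p(y\mid s,o_{s,g})$ to obtain $X_g$, and set
$$\mathcal{AF}=\{(s,o):s\in\mathcal S,\ o\in F_s\}\ \cup\ \bigcup_g\{(s,o_g):s\in X_g\}.$$

For task $g$, choose $o_g$ on $X_g$ and $o_{s,g}$ at any other state $s$. Every primitive action agrees with $\pi_g$, so no value is lost.

Until $o_g$ is chosen, the discounted distribution of the $j$-th decision state is the distribution of $Y_j$ under $W_g$. The decision count is therefore at most $E[N]+1\le4M+1\le K$.

Finally, $MA^M\le A^{2M}\le G$, so
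$$|\mathcal{AF}|\le nA^M+80nG/M\le81nG/M\le810\,nG/k.\qquad∎$$

### A.4 Proofs: Corollaries

**Proof of Corollary 1.** *Requirement 1.* The lower bound follows from Theorem 1 and $D^\mu\le1/(1-\Gamma)$.

For the upper bound, if $\varepsilon K<1$, use all $nG$ pairs $(s,o_g)$. Otherwise take the $(0,\varepsilon K)$-sufficient set of Theorem 2. Modify each option to toss a coin at initiation and, with probability $1/K$, never terminate. Then $\Gamma\le1-1/K$.

Couple the modified and original runs until the first time $\xi$ at which a coin prevents termination. The loss is at most $E[\gamma^\xi]\le D^\mu/K\le\varepsilon$, where $D^\mu$ refers to the original run. In both cases the size is at most $(810/\varepsilon)\,nG/\min\{K,\Lambda\}$.

*Requirement 2.* Let $k=K-1$. After $k$ sweeps, the value at a state is the largest expected reward that can be collected before $t_k$. If this is $\varepsilon$-accurate, add one non-terminating option at each state and use it at time $t_k$. The resulting set is $(\varepsilon,K)$-sufficient and has at most $2|\mathcal{AF}|$ pairs, so Theorem 1 applies.

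Conversely, a $(0,\varepsilon k)$-sufficient set has error at most $E[\gamma^{t_k}]\le D^\mu/k\le\varepsilon$ after $k$ sweeps, because $\gamma^{t_j}$ decreases in $j$. Theorem 2 supplies such a set if $\varepsilon k\ge1$. Otherwise use all pairs $(s,o_g)$. ∎

**Proof of Corollary 2.** Use the environment of Theorem 1 with $\eta=1/2$ and $K=H/2$. If $1/(1-\Gamma)\le H/2$, that theorem gives the first term. Otherwise $|\mathcal{AF}|\ge n$ gives the second. ∎

### A.5 Proofs: Intent Error and Acyclic Dynamics

**Proof of Theorem 3(a).** We use the unit-weight case of Theorem 1.1 of Bernstein and Wein (2023):

> For an $n$-vertex digraph, $\varepsilon\in(0,1)$ and $20\log n\le\kappa\le n^{1/3}$, one can add $O(n^2\log^9n/(\varepsilon^2\kappa^3))$ weighted edges, without changing any distance, so that every reachable pair is joined by a path of at most $\kappa$ edges whose weight is at most $1+\varepsilon$ times their distance.

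Let $\kappa=\lfloor K\rfloor-1$. If $\kappa<20\log n$, the at most $n^2$ pairs $(s,o_g)$ already meet the bound. Otherwise apply the result to the graph with edges $s\to f(s,a)$.

For each original or added edge $(s,y)$, include an option at $s$ that follows a shortest intended path to $y$. If a transition deviates, this option never terminates. Also include one non-terminating option at each state.

If goal $g$ is at distance $d$ in the graph, follow the promised path and then use the non-terminating option. This takes at most $\kappa+1\le K$ decisions. Under the intended dynamics its value is at least $\gamma^{(1+\varepsilon)d}\ge\gamma^d-\varepsilon/e$. If $g$ is unreachable in the graph, use the non-terminating option at once.

Couple the true and intended dynamics until the first deviation. The value of any policy differs between them by at most $\sum_t(1-\gamma)\gamma^t\,t\zeta\le\zeta H$. The true loss is thus at most $\varepsilon/e+2\zeta H\le\varepsilon$. ∎

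**Proof of Theorem 3(b).** In A.2 take $\delta=1/6$ and $p=\min\{\zeta,1/H\}$. Then $L=24$, $m\le25\Lambda$, $h\ge H/2$ and $\gamma\ge1/2$. Hence
$$\rho K\le\frac H4\le(1-3\delta)h,\qquad\frac{\delta\gamma ph}{16L}\ge\frac{\min\{1,\zeta H\}}{9216}\ge\varepsilon .$$
Lemma 6 gives $|\mathcal{AF}|\ge nG/(96m)\ge nG/(2400\Lambda)$. ∎

**Proof of Theorem 3(c).** Let $\ell=\lfloor\Lambda/2\rfloor\ge\Lambda/4$. At each state include all $A^\ell\le\sqrt G$ action sequences of length $\ell$, each terminating early at the first unintended transition. Any deterministic stationary policy is reproduced exactly by choosing its actions along the intended path.

Put $\lambda=\gamma(1-\zeta)$. Since $\lambda^\ell\le1/(1+\ell(1-\lambda))$, every such option satisfies
$$H\big(1-E[\gamma^\tau]\big)=E\sum_{t<\tau}\gamma^t\ge\frac{1-\lambda^\ell}{1-\lambda}\ge\frac1{1/\ell+1-\lambda}\ge\frac1{4/\Lambda+1/H+\zeta}.$$
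So $D^\mu\le1/(1-\Gamma)\le1+H(\zeta+4/\Lambda)$. ∎

**Proof of Theorem 4.** *Upper bound.* For $K<5$ use all pairs $(s,o_g)$. Otherwise repeat A.3 with $M=\lfloor K/5\rfloor$ and a different $F_s$. At a non-absorbing state, $F_s$ consists of the primitive actions. At an absorbing state, it consists of the $A$ options that repeat one action forever. The chain $W_g$ never revisits a state, so Lemma 4 applies. The size is at most $nA+80nG/M\le nA+800nG/K$.

*Lower bound.* Take $\delta=1/6$ and $\zeta=1$, and choose $p$ so that $h=4K$. Then $\gamma ph=1-h/H\ge1/2$.

Replace each room by $d=\lceil2h\rceil\le9K$ layers of $m$ positions. Action $a$ at position $i$ leads to $e(i,a)$ with probability $p$. Otherwise it leads to a uniform position in the next layer, or to the sink from the last layer. Since $md\le225\Lambda K\le n/4$, we can fit $R\ge n/(4md)$ such rooms. The environment is acyclic.

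Sum $w(i,a)$ over layers. Inequalities (2) and (3) still hold, and hence so do Lemma 5 and (4), with $\rho=1$.

Define $B$, $b$ and $h_0$ as in Lemma 6, now starting uniformly in the first layer. The expected discounted time in the room is $h(1-(1-1/h)^d)\ge h(1-e^{-2})$. The set $B$ is hit with probability at most $b/m$, and the expected discounted time remaining is then at most $h$. So (4) gives
$$\frac56\,h\Big(1-e^{-2}-\frac bm\Big)\le\frac h4+768\,\varepsilon h\le\frac h2,$$
whence $b\ge m/4$. Summing over rooms and goals,
$$|\mathcal{AF}|\ge\frac{RGm}{4L}\ge\frac{nG}{384\,d}\ge\frac{nG}{3500K}.\qquad∎$$
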